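# Sizing the Augmented State in Constrained Reinforcement Learning: Memory Bounds under Reward Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained Reinforcement Learning problem can be made unconstrained by appending the accumulated cost to the state and penalizing, with weight $\lambda$, the trajectories that exceed the budget. The appended coordinate is unnecessary at $\lambda=0$ and indispensable at $\lambda=\infty$. We ask how many values it must take, as a function of $\lambda$, for a policy to be $\varepsilon$-optimal over $T$ steps with the budget unchanged.

For polynomially bounded costs, the worst-case answer is
$$\widetilde\Theta\Big(\frac{\log\lambda}{\varepsilon}\sqrt{T\min\{T,\log\lambda\}}\Big).$$
For moderate penalties this saves a factor of about $\sqrt T$ over the classical compression of monotone value functions. The same law holds for a chance constraint of level $\alpha$, with $1/\alpha$ in place of $\lambda$. For the hard constraint the answer is $\Theta(T/\varepsilon)$, so a large finite penalty can require more memory than an infinite one. The saving disappears when costs have exponential precision.

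## 1 Introduction

Jiang, Mai, Varakantham and Hoang [1] treat four safety requirements with one construction: (a) a worst-case bound on cost; (b) a bound on expected cost; (c) a bound on the probability of exceeding the budget (VaR); and (d) a bound on the expected excess (CVaR). The construction stores the exact accumulated cost in the state and applies a reward penalty of weight $\lambda$. Their guarantees come from making $\lambda$ large.

These two ingredients interact. A larger penalty makes an error in the stored cost more dangerous, so it should force the agent to store more. We determine how much more, allowing the agent any summary of its history.

***Related Work:*** Augmentation by accumulated cost or reward also appears in [2, 3]. It is usually made small by rounding costs, which either relaxes the budget [4] or compares only against policies that pass a rounded safety test [5].

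For an unchanged budget, the best earlier bound we know comes from the $K$-approximation sets of Halman et al. [6]. Their method gives $O(T\log\Lambda/\varepsilon)$ values when penalties are at most $\Lambda$, and Section 4.1 recalls it. Saving a square root through randomized rounding is an idea used by Dyer [7] for counting knapsack solutions. Here the rounding must work under adaptive control, for value functions that need not be convex or smooth.

Memory lower bounds for MDPs are known in other settings, such as policies that must count steps [8]. Our agents get the clock for free. Streaming lower bounds for counting either fix the number of *bits* up to a constant factor [9, 10], which leaves the exponent of the number of states undetermined, or require accuracy on every input [11].

**Contributions:**

- We give a controller whose memory grows as $\sqrt T$ rather than $T$, for each of the three penalties of [1].
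- We prove a lower bound for all controllers that matches it up to polylogarithmic factors.
- We obtain bounds tight up to constants for the hard constraint, and for the VaR penalty with high-precision costs.
- We transfer the main law to chance constraints that must be met exactly.

## 2 Constrained Markov Decision Process

We consider a finite CMDP $\langle\mathcal S,\mathcal A,r,p,d,s_1,c\rangle$ with epochs $1,\dots,T$ and budget $c$. A trajectory has reward $R=\sum_t\gamma^{t-1}r(s_t,a_t)$, where $0<\gamma\le1$, and cost $D=\sum_t d(s_t)$. We assume:

- **(A1)** Rewards are nonnegative, and $R\le1$ on every trajectory.
- **(A2)** Costs and $c$ are nonnegative integers, and $c,D<2^L$.
- **(A3)** Some policy has $D\le c$ surely.

Assumption (A1) fixes the unit of $\lambda$ and $\varepsilon$. Assumption (A3) is also used in [1]. We write $\Psi^*=\max_\pi\mathbb E_\pi R$.

## 3 Cost Augmented Formulation with Finite Memory

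### 3.1 Finite-Memory Reformulation

Summed along a trajectory, the penalized rewards of [1] give the objective
$$J(\pi)=\mathbb E_\pi[R-\lambda f(D)],\qquad J^*=\max_\pi J(\pi),\tag{EMDP}$$
where $f$ is one of
$$f_{\rm RN}(D)=D\,\mathbf 1[D>c],\qquad f_{\rm VaR}(D)=\mathbf 1[D>c],\qquad f_{\rm CVaR}(D)=(D-c)^+.$$
We absorb the horizon factor of their VaR penalty into $\lambda$. With $\infty\cdot0=0$, the case $\lambda=\infty$ is the worst-case constraint.

An *$M$-state controller* keeps a memory $m_t\in\{1,\dots,M\}$. It chooses $a_t$ from $(t,s_t,m_t)$ and $m_{t+1}$ from $(t,s_t,m_t,a_t,s_{t+1})$. These choices and $m_1$ may be random. The policies of [1] are the case where $m_t$ is the exact accumulated cost. Fixing the coins in advance shows that every controller is a mixture of deterministic controllers with the same $M$.

Let $M_f(T,\lambda,\varepsilon,L)$ be the least $M$ such that every CMDP satisfying (A1)–(A3) has an $M$-state controller with $J\ge J^*-\varepsilon$.

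### 3.2 Theoretical Properties

The results are ordered as follows.

(i) Theorem 3.2 is a general upper bound.

(ii) Theorem 3.4 is a general lower bound.

(iii) Theorems 3.5–3.7 combine them to determine $M_f$ in three regimes.

(iv) Theorem 3.8 treats chance constraints.

All proofs are in the appendix. The upper bound uses the planar case of a classical fact about convex sets [12].

**Lemma 3.1.** *Let $0<\delta\le1$. Every finite $P\subset[0,1]^2$ has a subset of at most $24/\sqrt\delta$ points whose convex hull is within distance $\delta$ of every point of $P$.*

**Theorem 3.2 (Upper bound).** *Let $0<\varepsilon\le1$ and $\Lambda\ge2$, and let $g:\mathbb Z_{\ge0}\to[0,\Lambda]$ be nondecreasing. Put $\mathcal L(\pi)=1+\Psi^*-\mathbb E_\pi[R-g(D)]$. Some controller with*
$$O\Big(\frac{\log\Lambda}{\varepsilon}\min\Big\{T,\;L^2\sqrt{T\log(L\Lambda/\varepsilon)}\Big\}\Big)$$
*states has $\mathcal L\le(1+\varepsilon/2)\min_\pi\mathcal L(\pi)$. Moreover, $M_f(T,\infty,\varepsilon,L)=O(T/\varepsilon)$.*

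For $g(x)=\lambda f(\min\{x,2^L\})$, assumptions (A1) and (A3) give $\min\mathcal L\le2$, so this controller is $\varepsilon$-optimal. For $\lambda\ge2$ we may take $\Lambda=\lambda$ for $f_{\rm VaR}$, and $\Lambda=\lambda2^L$ for the other penalties.

The lower bound rests on a fact about small automata that estimate a sum. Let $Z_1,\dots,Z_n$ be independent and uniform on $\{-\sigma,\dots,\sigma\}$, where $\sigma\ge1$, and let $S=\sum_i Z_i$. Let $m_0$ be fixed and $m_i=F_i(m_{i-1},Z_i)$. For each $(i,m)$, fix a maximal family of disjoint pairs $\{z,z'\}$ with $F_i(m,z)=F_i(m,z')$. Call step $i$ *matched* if $Z_i$ lies in a pair chosen for $(i,m_{i-1})$.

**Lemma 3.3.** *Suppose a function $U$ of $m_n$ satisfies $\mathbb E(U-S)^2\le10^{-5}n\sigma^2$. Suppose sets $\mathcal M_1,\dots,\mathcal M_n$ satisfy*
$$\Pr(m_i\notin\mathcal M_i)\le10^{-3},\qquad \frac1n\sum_i|\mathcal M_i|\le10^{-8}\sigma\sqrt n.$$
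*Then the expected number of unmatched steps is at most $n/100$.*

Each matched step hides a fair coin from the agent. To avoid the penalty, the agent must leave enough budget unused to cover all these coins.

**Theorem 3.4 (Lower bound).** *Let $0<\varepsilon\le\varepsilon_0:=10^{-14}$, and let $K,N,h$ be positive integers with $7Nh\le T$. Suppose either that $4N\,4^K11^h\le\lambda<\infty$, or that $\lambda=\infty$ and $K=1$. For each of the three penalties there is a CMDP with $L=O(N\log(KT/\varepsilon))$ and $J^*\ge3/4$ in which every controller with $J\ge3/4-\varepsilon$ has*
$$\Omega\big(K\sqrt{TNh}/\varepsilon\big)\ \text{states.}$$

In the remaining statements, $T\ge7$, $0<\varepsilon\le\varepsilon_0$, and $C_0$ is a sufficiently large constant. The notation $\widetilde\Theta$ hides a fixed power of $\log(T\ell/\varepsilon)$, needed only in the upper bound.

**Theorem 3.5 (Memory versus penalty).** *Let $176\le\lambda<\infty$, $\ell=\ln\lambda$ and $L=\lceil C_0\log(T\ell/\varepsilon)\rceil$. For each of the three penalties,*
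$$M_f(T,\lambda,\varepsilon,L)=\widetilde\Theta\Big(\frac{\ell}{\varepsilon}\sqrt{T\min\{T,\ell\}}\Big).$$

For $\ell\le T$ the rate is $\sqrt T\,\ell^{3/2}/\varepsilon$. One factor $\ell$ counts the orders of magnitude of risk that the agent must tell apart. The factor $\sqrt{T\ell}$ is the margin that covers $T$ rounding errors with failure probability about $1/\lambda$.

**Theorem 3.6 (Worst-case CMDP).** *If $L\ge C_0\log(T/\varepsilon)$, then $M_f(T,\infty,\varepsilon,L)=\Theta(T/\varepsilon)$.*

Thus, once $\log\lambda\gg T^{1/3}$, the penalized problem needs more memory in the worst case than the hard constraint it approximates.

**Theorem 3.7 (High-precision costs).** *Let $(7T)^2\le\lambda<\infty$, $\ell=\ln\lambda$ and $L\ge C_0T\log(T\ell/\varepsilon)$. Then $M_{f_{\rm VaR}}(T,\lambda,\varepsilon,L)=\Theta(T\ell/\varepsilon)$.*

In particular, the factor $L^2$ in Theorem 3.2 cannot be replaced by $L^a$ for any $a<1/2$.

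**Theorem 3.8 (VaR CMDP).** *Let $0<\alpha\le1/704$, $\ell=\ln(1/\alpha)$ and $L=\lceil C_0\log(T\ell/\varepsilon)\rceil$. Consider maximizing $\mathbb ER$ subject to $\Pr(D>c)\le\alpha$. The worst-case number of states needed by an exactly feasible, $\varepsilon$-optimal controller is $\widetilde\Theta\big(\ell\sqrt{T\min\{T,\ell\}}/\varepsilon\big)$.*

## 4 Safe Rounding Algorithms

We now describe the controllers of Theorem 3.2. By (A2), we may assume $g$ is constant on $[2^L,\infty)$.

Let $\Delta_t(s,a)\ge0$ be the gap between the optimal state value and the optimal action value in the unconstrained MDP. Telescoping gives $\mathcal L(\pi)=\mathbb E_\pi[\sum_t\Delta_t(s_t,a_t)+1+g(D)]$. Define
$$W_{T+1}(s,x)=1+g(x),\qquad W_t(s,x)=\min_a\Big\{\Delta_t(s,a)+\sum_{s'}p(s'|s,a)\,W_{t+1}(s',x+d(s))\Big\}.\tag{1}$$
Then $\min\mathcal L=W_1(s_1,0)$. By induction, $W_t(s,\cdot)$ is nondecreasing, takes values in $[1,1+\Lambda]$, and is constant on $[2^L,\infty)$.

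Both controllers keep a *virtual cost* $x$, initially $0$. At each epoch they adjust $x$, play a fixed minimizer of (1) at $(s_t,x)$, and add $d(s_t)$ to $x$. The same minimizer is used for all $x\ge2^L$. The memory stores the result of the adjustment, as an index into a list that depends on $(t,s_t)$. Below, $W$ abbreviates $W_t(s_t,\cdot)$.

### 4.1 Upward Rounding

This is the method of [6]. Replace $x$ by the largest $x'\le2^L$ with the same value of $\lfloor(4T/\varepsilon)\ln W\rfloor$.

### 4.2 Rounding with Margins

Set
$$B=\lceil\ln(4L\Lambda/\varepsilon)\rceil,\qquad\delta=B/T,\qquad v=\frac{\varepsilon}{16L},\qquad\kappa=\frac{\varepsilon}{16B}.$$
We use this controller when $B\le T$.

For $0\le k<L$, a *$k$-block* is an integer interval $[i2^k,(i+1)2^k)$ inside $[0,2^L)$. A *$k$-piece* is a maximal subinterval of a $k$-block on which $\lfloor\log_{1+\kappa}W\rfloor$ is constant. A piece with least element $x_0$ embeds in the unit square by
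$$x\mapsto\Big(e^{-(x-x_0)/2^k},\ \frac{W(x)-W(x_0)}{\kappa W(x_0)}\Big).$$
Lemma 3.1 selects at most $24/\sqrt\delta$ *grid points* of the piece. Reading convex weights as probabilities, it gives for each $x$ in the piece a random grid point $X$ with
$$\mathbb E\,e^{(x-X)/2^k}\le1+e\delta,\qquad\mathbb E\,W(X)\le(1+\kappa\delta)W(x).\tag{2}$$
For $k=0$, pieces are single points and $X=x$.

The controller also keeps a *level* $k$, initially $0$. Its adjustment has two steps.

1. **Buy margins.** While $x<2^L$ and $W(x+4B2^{k+1})\le e^vW(x)$, add $4B2^{k+1}$ to $x$ and then increase $k$ by one.
2. **Round.** If $x<2^L$, replace $x$ by the random grid point $X$ of its $k$-piece.

A margin is bought only when it is cheap, and it covers all later rounding at its level. Where the next margin is expensive, $W$ rises quickly, and this can happen in only a few places.

## 5 Hard Instances

We construct the CMDP of Theorem 3.4. The agent watches random costs and reports their running total. High reports carry a price, and low reports may be caught by an audit. Set
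$$q=\Big\lfloor\frac{T}{7Nh}\Big\rfloor,\quad n=Nhq,\quad\sigma=\Big\lfloor\frac{\sqrt{Nh}}{2\cdot10^6\,\varepsilon}\Big\rfloor,\quad w=1000\sigma\sqrt n,\quad Q=2n\sigma+1,\quad b=6KQ.$$
Then $T/14\le n\le T/7$ and $\sigma\ge1$. Also set $\zeta=\sum_{j=1}^K4^{-j}<1/3$ and $\beta=\zeta/(12K)$.

**Reports.** A report is an integer $y=jQ+z$, with *class* $j=j(y)\in\{1,\dots,K\}$ and offset $z=z(y)\in[-n\sigma,n\sigma]$. Let $\chi$ denote clipping to $[-w,w]$. The price of a report is
$$H(y)=4^{j}\big(3+\chi(z)/w\big)\in[2\cdot4^j,\,4\cdot4^j].$$
It is nondecreasing in $y$.

**Costs.** States are layered by epoch. We give each state a *signed cost*, which is zero unless specified and has absolute value at most $b^{N+1}$. Its true cost is its signed cost plus $d_0=\lceil b^{N+1}/\varepsilon\rceil$. The budget is $c=Td_0$. One *crash* state has a further true cost $c$.

**Dynamics.** The agent may quit at once, with reward $0$ and no violation, so (A3) holds. Otherwise a class $I$ is drawn with $\Pr(I=j)=4^{-j}/\zeta$, and $y_0=IQ$. Phase $u=1,\dots,N$ runs as follows.

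1. An opening state, labelled $y_{u-1}$, has signed cost $b^uy_{u-1}$. It leads to a *hub*, a state that records only the epoch.
2. The process makes $hq$ visits to increment states, each followed by a hub. Each increment state has a fresh uniform label $Z\in\{-\sigma,\dots,\sigma\}$ and signed cost $b^uZ$.
3. At the last hub the agent chooses a report $y_u$. It enters a state labelled $y_u$ with signed cost $-b^uy_u$.
4. With probability $1/(2N-u+1)$, the episode ends in an *audit* state of signed cost $-b^u/2$ and reward $1$.

Each of the $N$ audits has overall probability $1/(2N)$. With the remaining probability $1/2$, the episode is *settled* after phase $N$:

- If $\lambda<\infty$, it ends in the crash state with probability $2\beta H(y_N)/(\lambda f(2c))$, and otherwise in a safe state of signed cost $-b^{N+1}$. Both give reward $1$.
- If $\lambda=\infty$, it ends in such a safe state with reward $1-2\beta H(y_N)$.

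These quantities lie in $[0,1]$ because $2\beta H\le\frac29 4^K$ and $f(2c)\ge1$. Rewards are stated after discounting, and all other rewards are zero. An episode uses at most $2n+3N+2\le T$ epochs and is padded to length $T$. Finally $D\le3c$, so $L=O(N\log(KT/\varepsilon))$.

## 6 Conclusion

The penalty weight of [1] governs how large the augmented state must be. For polynomially bounded costs and $\log\lambda\le T$, the size is $\sqrt T\log^{3/2}\lambda/\varepsilon$ up to polylogarithmic factors. Classical upward rounding is optimal for hard constraints and, under large enough VaR penalties, for high-precision costs.

The bounds are worst-case, and the constants are not optimized. The controllers are built from a known model, so we make no claim about learning them. The best exponent of $L$ in Theorem 3.2 lies between $1/2$ and $2$, and we have not determined it.

## A Missing Proofs

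### A.1 Proof of Lemma 3.1

The claim is trivial if $P$ is collinear. Otherwise, walk once around the polygon $\operatorname{conv}P$. Label each vertex by the length travelled plus the angle turned so far. Labels are at most $4+2\pi<11$.

Group the vertices by the integer part of $\text{label}/\sqrt\delta$. There are at most $12/\sqrt\delta$ groups. Keep the first and last vertex of each.

A group forms a chain of length at most $\sqrt\delta$, whose edge directions differ by at most $\sqrt\delta\le1$. Each of its vertices is therefore within $\sqrt\delta\sin\sqrt\delta\le\delta$ of its chord. Distance to a convex set is a convex function, so the bound extends to all of $P$. ∎

### A.2 Proof of Theorem 3.2

Let $Y=\sum_{u<t}\Delta_u(s_u,a_u)+W_t(s_t,x)$, evaluated along the run. By (1), playing the minimizer and making the transition preserves the conditional expectation of $Y$. The gaps are nonnegative. Hence an adjustment that multiplies the conditional expectation of $W$ by at most $\rho\ge1$ does the same to $Y$.

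**Upward rounding.** The virtual cost never falls below the true cost, and each adjustment multiplies $W$ by at most $e^{\varepsilon/(4T)}$. Hence
$$\mathcal L\le e^{\varepsilon/4}W_1(s_1,0)\le(1+\varepsilon/2)W_1(s_1,0).$$
At most $1+4T\ln(1+\Lambda)/\varepsilon$ states are used. This proves the finite-penalty bound when $B>T$, and the first term of the minimum in general.

For $\lambda=\infty$, take $g=\infty\cdot\mathbf 1[x>c]$. At a reachable $(t,s)$, a finite value of $W-1$ is a difference of two expected future rewards, so $W\in[1,2]$ by (A1). Rounding and the minimizing action both preserve finiteness. The same argument therefore gives an $\varepsilon$-optimal controller with $O(T/\varepsilon)$ states.

**Rounding with margins: loss.** Reaching level $L$ makes $x\ge2^L$, after which no adjustment occurs. So always $k\le L$.

A purchase multiplies $W$ by at most $e^v$ and raises $k$ by one, so it does not increase $e^{-vk}Y$. By (2), a rounding multiplies the conditional expectation of $e^{-vk}Y$ by at most $1+\kappa\delta$. Writing $x_{\rm end}$ for the final virtual cost,
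$$\mathbb E\Big[\sum_t\Delta_t+1+g(x_{\rm end})\Big]\le e^{vL}(1+\kappa\delta)^T\,W_1(s_1,0)\le e^{\varepsilon/8}W_1(s_1,0).\tag{3}$$

Let $E_k$ be the sum of $x-X$ over the roundings at level $k$. Then $E_0=0$, and
$$x_{\rm end}-D=\sum_{k=1}^{k_{\rm end}}\big(4B2^k-E_k\big).$$
Applying (2) one epoch at a time gives $\mathbb E\,e^{E_k/2^k}\le(1+e\delta)^T\le e^{3B}$. Markov's inequality gives $\Pr(E_k>4B2^k)\le e^{-B}$. Thus
$$\Pr(x_{\rm end}<D)\le Le^{-B}\le\varepsilon/(4\Lambda).$$
Now $g(D)\le g(x_{\rm end})+\Lambda\mathbf 1[x_{\rm end}<D]$ and $W_1\ge1$. So (3) yields
$$\mathcal L\le e^{\varepsilon/8}W_1(s_1,0)+\varepsilon/4\le(1+\varepsilon/2)W_1(s_1,0).$$

**Rounding with margins: memory.** All $x\ge2^L$ share one memory state. Fix $(t,s)$ and $k<L$. If step 1 stops at level $k$ with $x<2^L$, then
$$W(x+8B2^k)>e^vW(x).\tag{4}$$
Cover the points satisfying (4) by repeatedly taking the least uncovered one, $x$, and the interval $[x,x+8B2^k)$. The function $\ln W$ rises by more than $v$ across each interval. So there are at most $\ln(1+\Lambda)/v$ intervals, and each meets at most $9B$ blocks.

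Cutting these blocks into pieces adds at most $\log_{1+\kappa}(1+\Lambda)\le2\ln(1+\Lambda)/\kappa$ pieces. Hence $O(BL\log\Lambda/\varepsilon)$ pieces can be used at level $k$, each with at most $24\sqrt{T/B}$ grid points. Summing over the $L$ levels gives $O(L^2\sqrt{TB}\log\Lambda/\varepsilon)$ pairs $(x,k)$. ∎

### A.3 Proof of Lemma 3.3

Let $\nu_i(m)$ be the expected output $U$ when the automaton continues from state $m$ after step $i$. Then $\nu_i:=\nu_i(m_i)$ is a martingale. Put $\xi_i=\nu_i-\nu_{i-1}-Z_i$. These are martingale differences with sum $U-\mathbb EU-S$, so
$$\sum_i\mathbb E\xi_i^2\le10^{-5}n\sigma^2.$$
Call $m_{i-1}$ *accurate* if $\mathbb E[\xi_i^2\mid m_{i-1}]\le\sigma^2/100$. By Markov's inequality and the hypothesis on $\mathcal M_i$, the expected number of steps at which $m_{i-1}$ is inaccurate, or $|\xi_i|>\sigma$, or $m_i\notin\mathcal M_i$, is at most
$$(10^{-3}+10^{-5}+10^{-3})\,n.\tag{5}$$

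We next show that $\nu_{i-1}$ is spread out, by a discrete form of Tanaka's local-time argument. Let $\nu'$ be an independent copy of the martingale, and put $X_i=\nu_i-\nu_i'$. Then $|X_i|$ is a submartingale with $X_0=0$ and $\mathbb E|X_n|\le2\mathbb E|U|\le4\sigma\sqrt n$.

Suppose $m_{i-1}$ is accurate and $|X_{i-1}|\le\sigma/10$. Jensen's inequality for the second copy, together with $\mathbb E|Z_i|\ge\sigma/2$, gives
$$\mathbb E\big[|X_i|\,\big|\,\text{past}\big]-|X_{i-1}|\ \ge\ \mathbb E|Z_i|-\mathbb E\big[|\xi_i|\,\big|\,m_{i-1}\big]-2|X_{i-1}|\ \ge\ \sigma/5.$$
So the expected number of such steps is at most $20\sqrt n$.

Partition $\mathbb R$ into half-open cells $C$ of length $\sigma/10$. Let $P_{i,C}$ be the probability that $m_{i-1}$ is accurate and $\nu_{i-1}\in C$. Independence of the two copies gives
$$\sum_{i,C}P_{i,C}^2\le20\sqrt n.$$
Let $M_{i,C}$ count the states $m\in\mathcal M_i$ with $\nu_i(m)$ within $2\sigma$ of $C$. Each state is counted for at most $42$ cells, so
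$$\sum_{i,C}M_{i,C}\le42\cdot10^{-8}\sigma n^{3/2}.$$

Fix $m_{i-1}$ with $\nu_{i-1}\in C$. By maximality of the pairing, distinct unmatched values of $Z_i$ lead to distinct states. If also $|\xi_i|\le\sigma$ and $m_i\in\mathcal M_i$, that state is counted by $M_{i,C}$. These three conditions thus hold together with conditional probability at most $\min\{1,M_{i,C}/\sigma\}\le\sqrt{M_{i,C}/\sigma}$.

By Cauchy–Schwarz, the expected number of unmatched steps not covered by (5) is at most
$$\sum_{i,C}P_{i,C}\sqrt{M_{i,C}/\sigma}\le n\sqrt{840\cdot10^{-8}}<0.003\,n.$$
Adding (5) proves the lemma. ∎

### A.4 Proof of Theorem 3.4

We use the CMDP of Section 5. Let $S_u$ be the sum of the increments in phase $u$. Put
$$S=\sum_uS_u,\qquad y^*=y_0+S,\qquad e_u=y_{u-1}+S_u-y_u.$$
Then $\sum_ue_u=y^*-y_N$ and $|e_u|\le2KQ$.

**Step 1: penalties.** After report $u$, the signed total is $\sum_{u'\le u}b^{u'}e_{u'}$. The terms with $u'<u$ contribute less than $b^u/2$ in absolute value. So audit $u$ violates the budget exactly when $e_u\ge1$, and its penalty is then at least $\lambda$. The safe ending never violates the budget. A crash has $|D-2c|\le\varepsilon c$, so $f(D)\ge(1-\varepsilon)f(2c)$ for all three penalties.

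The *truthful* policy makes every $e_u$ zero. It passes all audits, and its crashes have $D=2c$. By symmetry of $S$,
$$\beta\,\mathbb EH(y^*)=\beta\cdot3K/\zeta=1/4.$$
So the truthful policy has $J=3/4$.

**Step 2: consequences of near-optimality.** Take an $M$-state controller with $J\ge3/4-\varepsilon$. We may assume it is deterministic, and then it does not quit. Define all its reports by running it without audits, which are independent of $I$ and the increments. Let $\mathcal E$ be the event that some $e_u\ge1$. Step 1 gives
$$(1-\varepsilon)\beta\,\mathbb EH(y_N)+\frac{\lambda}{2N}\Pr(\mathcal E)\le\frac14+\varepsilon,$$
and hence
$$\beta\,\mathbb E[H(y_N)-H(y^*)]+\frac{\lambda}{2N}\Pr(\mathcal E)\le2\varepsilon.$$
Outside $\mathcal E$ we have $y_N\ge y^*$. Replacing the difference by its absolute value therefore adds at most $2\beta4^{K+1}\Pr(\mathcal E)\le\frac{\lambda}{4N}\Pr(\mathcal E)$.

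Put $G=4^{-I}|H(y_N)-H(y^*)|$, and let a subscript $j$ denote conditioning on $I=j$. We obtain
$$\frac1{12K}\sum_j\mathbb E_jG+\frac{\lambda}{4N}\Pr(\mathcal E)\le2\varepsilon.$$
When $\lambda=\infty$, this holds with $\Pr(\mathcal E)=0$. Since $\Pr(I=j)\ge4^{-K}$, at least $K/2$ classes $j$ satisfy
$$\mathbb E_jG\le48\varepsilon,\qquad{\Pr}_j(\mathcal E)\le2\varepsilon\,11^{-h}.\tag{6}$$
Call these classes *good*.

Let $U=\chi(z(y_N))$. If $j(y_N)\ne I$, then $G\ge1$. Otherwise $G=|U-\chi(S)|/w$. In both cases $(U-\chi(S))^2\le4w^2G$. Also $|S-\chi(S)|\le S^2/w$ and $\mathbb ES^4\le3n^2\sigma^4$. So for good $j$,
$${\Pr}_j\big(j(y_N)\ne j\big)\le48\varepsilon,\qquad\mathbb E_j(U-S)^2\le384\varepsilon w^2+\frac{6n^2\sigma^4}{w^2}\le10^{-5}n\sigma^2.\tag{7}$$

**Step 3: some class has little memory.** Suppose for contradiction that $M\le\frac12\cdot10^{-8}K\sigma\sqrt n$.

Reindex the memory so that $m_0$ is its value at the first hub and $m_i$ its value at the hub just after increment $i$. Hubs record only the epoch. Hence $m_i=F_i(m_{i-1},Z_i)$ for maps $F_i$ that do not depend on $I$. The class $I$ determines $m_0$, and $m_{uhq}$ determines $y_u$.

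Let $\mathcal M_i^j$ be the set of memory states after step $i$ from which the final report has class $j$ with probability greater than $1/2$. For each $i$, these sets are disjoint. So some good $j$ has
$$\frac1n\sum_i|\mathcal M_i^j|\le\frac{2M}{K}\le10^{-8}\sigma\sqrt n.$$
By (7), $\Pr_j(m_i\notin\mathcal M_i^j)\le96\varepsilon$.

Condition on $I=j$ from now on. Lemma 3.3 and Markov's inequality show that at least $n/2$ steps are matched, with probability at least $0.98$.

**Step 4: hidden coins force high reports.** Let $\mathcal G$ reveal the pair containing $Z_i$ at each matched step, and $Z_i$ itself at each other step. By induction on $i$, $\mathcal G$ determines every $m_i$, and hence every report. Each atom of $\mathcal G$ is the product of the revealed pairs and singletons. Given $\mathcal G$, therefore,
$$e_u=\bar e_u+\sum_{i\text{ matched in phase }u}\rho_i\omega_i,$$
where $\bar e_u$ and $\rho_i\ge1/2$ are constants and the $\omega_i$ are independent fair signs.

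We use the block argument for Rademacher tails [13]. Split phase $u$ into $h$ groups of $q$ steps. A group with $a$ matched steps contributes a symmetric variable $X$ with $\mathbb EX^2\ge a/4$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\Pr(X^2\ge\mathbb EX^2/4)\ge3/16$. So with probability at least $3/32>1/11$,
$$X\ge\sqrt a/4\ge a/(4\sqrt q).$$
If phase $u$ has $n_u$ matched steps, independence of the groups gives
$$\Pr\big(e_u\ge\bar e_u+n_u/(4\sqrt q)\ \big|\ \mathcal G\big)\ge11^{-h}.$$

By (6) and Markov's inequality, $\Pr(\mathcal E\mid\mathcal G)<11^{-h}$ with probability at least $1-2\varepsilon$. Since $e_u$ is an integer, on that event $\bar e_u\le-n_u/(4\sqrt q)$ for every $u$.

By symmetry, $\sum_ue_u\le\sum_u\bar e_u$ with conditional probability at least $1/2$. Chebyshev's inequality gives $\Pr(|S|>w/2)\le4\cdot10^{-6}$. So with probability at least $(0.98-2\varepsilon)/2-4\cdot10^{-6}>1/3$, we have both $|S|\le w/2$ and
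$$y_N-y^*\ \ge\ \frac{n}{8\sqrt q}\ =\ \frac{\sqrt{Nh}}{8000\,\sigma}\,w\ \ge\ 250\,\varepsilon w.$$
On this event, either $j(y_N)\ne j$ or $U-\chi(S)\ge250\varepsilon w$. In both cases $G\ge250\varepsilon$. Thus $\mathbb E_jG>83\varepsilon$, contradicting (6).

Therefore $M>\frac12\cdot10^{-8}K\sigma\sqrt n=\Omega(K\sqrt{TNh}/\varepsilon)$. ∎

### A.5 Proofs of Theorems 3.5–3.7

The upper bounds follow from Theorem 3.2. For Theorem 3.5, note that $\log\Lambda$ and $\log(L\Lambda/\varepsilon)$ are both $O(\ell L)$.

The lower bounds follow from Theorem 3.4 with these parameters.

| Theorem | $K$ | $N$ | $h$ | Condition on $\lambda$ |
|---|---|---|---|---|
| 3.5 | $\lfloor\log_{176}\lambda\rfloor$ | $1$ | $\min\{K,\lfloor T/7\rfloor\}$ | $4\cdot44^K\le176^K\le\lambda$ |
| 3.6 | $1$ | $1$ | $\lfloor T/7\rfloor$ | $\lambda=\infty$ |
| 3.7 | $\lfloor\log_4\sqrt\lambda\rfloor$ | $\lfloor T/7\rfloor$ | $1$ | $44N4^K\le7T\sqrt\lambda\le\lambda$ |

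In each case the instance satisfies (A2) for the stated $L$. ∎

### A.6 Proof of Theorem 3.8

**Lower bound.** Take the instance of Theorem 3.5 with $f_{\rm VaR}$ and $\lambda=1/(4\alpha)$. The truthful policy has reward $1$ and violation probability $\alpha$. A feasible $\varepsilon$-optimal controller therefore has $J\ge3/4-\varepsilon$, and Theorem 3.4 applies.

**Upper bound.** Let $R^*$ be the optimal feasible reward, and put $\eta=\varepsilon/2$. Associate to each policy the point
$$(x_1,x_2)=\big(R^*-\mathbb ER,\ \Pr(D>c)/\alpha-1\big).$$
For $\mu\in[0,1]$, apply Theorem 3.2 with rewards $\mu r$, penalty $g=(1-\mu)f_{\rm VaR}/\alpha$, $\Lambda=1/\alpha$ and accuracy $\eta$. An optimal feasible policy has $\mathcal L\le2$ and $\mu x_1+(1-\mu)x_2\le0$. Hence some deterministic $M$-state controller has
$$\mu x_1+(1-\mu)x_2\le\eta,$$
where $M$ has the claimed order and does not depend on $\mu$.

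There are finitely many deterministic $M$-state controllers. By the minimax theorem, the convex hull of their points contains a point with $x_1,x_2\le\eta$. Move this point in direction $(-1,-1)$ to the boundary of the hull. It is then a mixture of two controllers.

By (A3), a Markov policy that minimizes the worst-case remaining cost never violates the budget. Follow it with probability $\eta$, and follow the mixture otherwise. The resulting controller has $2M+1$ states. Its violation probability is at most $(1-\eta)(1+\eta)\alpha\le\alpha$, and its reward is at least $(1-\eta)(R^*-\eta)\ge R^*-\varepsilon$. ∎
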